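# The Least Cycle Probability of Invariant Order Estimates in Comparison-Based Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign averaging estimates the order of two candidate solutions from $K$ noisy evaluations of each. It is invariant under strictly increasing transformations, but it is not transitive: for large $K$, it places three equally good candidates in a cycle with probability about $0.088$. We determine how far this probability can be reduced by any invariant pairwise estimate as $K\to\infty$. Accuracy is measured at objective gaps of order $K^{-1/2}$, under additive noise with a positive density and finite Fisher information. Every invariant estimate that is asymptotically more accurate than the best sample quantile has a cycle probability of order at least $1/K$, with an explicit constant that does not depend on the size of the improvement. For estimates of asymptotically optimal accuracy, we find the exact least constant and attain it. This constant is zero for Laplace noise, positive and finite for symmetric stable noise with $\alpha<2$, and infinite for normal noise.

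## I. Introduction

A comparison-based optimizer needs only the ranking of its candidates. Under noise, the order of two candidates is commonly estimated from $K$ evaluations of each. Such an estimate should be accurate, invariant under strictly increasing transformations of the objective, and transitive, so that the population can be sorted.

Morinaga and Akimoto [1] measure accuracy by the *order estimation probability* (OEP). They show that explicit averaging is not invariant and fails for stable noise with $\alpha\le1$, and they propose sign averaging instead. Sign averaging is invariant, but they point out that it can produce cycles, and they design a weighting scheme to cope with them. For three equally good candidates, sign averaging is a majority vote among $K$ random rankings, so its cycle probability tends to Guilbaud's constant $0.0877\ldots$ [2]. The sample median [3] is invariant and never cycles, but its OEP is suboptimal for most noise distributions.

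The qualitative conflict between these properties is known. Gevers [4] and Roberts [5] showed that anonymous Paretian orderings that use only ordinally comparable utilities are dictated by one order statistic. Related results for statistical tests are due to Fey and Clarke [6] and Lumley and Gillen [7]. These results do not say how often cycles must occur.

The quantitative Arrow theorems of Kalai, Mossel, and Keller [8]–[10] do bound this frequency. In our setting, they cover only estimates that are functions of the $K$ paired signs, and using more ranks changes the answer. The Mann–Whitney comparison has a vanishing cycle probability (see Hązła et al. [11]), whose decay Coelho et al. [12] showed to be subexponential. Hązła et al. also note, from a theorem of Fox and Sudakov, that a comparison rule at distance $\varepsilon$ from transitivity cycles with probability $\Omega(\varepsilon^2)$. That bound does not say how close to transitivity an accurate invariant rule can be.

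We address two questions. 1) How often must an invariant estimate cycle if it is more accurate than the best sample quantile? 2) What is the least cycle probability compatible with the optimal OEP? The contributions are as follows.

- In Section II, Theorem 6 treats all invariant estimates that agree, with probability tending to one, with the linear rank comparison with score function $J$. Their least cycle probability is $(\frac{\sqrt3}{8\pi}\Gamma(J)+o(1))/K$ for an explicit functional $\Gamma$. No smoothness, monotonicity, or permutation symmetry of the estimate is assumed.
- In Section III, we consider additive noise with a positive density and finite Fisher information, and gaps of order $K^{-1/2}$. Theorem 8 answers the first question with the sharp order $1/K$. Corollary 9 answers the second with the sharp constant.

## II. Cycle Analysis

### A. Problem Statement

Let $X,Y,Z\in\mathbb R^K$ collect the evaluations of three candidates.

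**Definition 1 (Invariant order estimate).** An *order estimate* is a Borel map $T=T_K:\mathbb R^K\times\mathbb R^K\to\{-1,0,1\}$ with $T(Y,X)=-T(X,Y)$. The value $-1$ declares the first candidate better. The estimate is *invariant* if $T(GX,GY)=T(X,Y)$ for every strictly increasing $G:\mathbb R\to\mathbb R$, applied to each coordinate.

**Definition 2 (Cycle probability).** Let the $3K$ evaluations be i.i.d. with a continuous distribution. The *cycle probability* $c_K$ is the probability that $T(X,Y)$, $T(Y,Z)$, and $T(Z,X)$ are inconsistent with every ranking of the candidates, ties being allowed.

For an invariant estimate, $c_K$ does not depend on the distribution. We therefore take the evaluations to be uniform on $(0,1)$. Let $\mathcal H$ be the space of mean-zero functions in $L^2(0,1)$, and put
$$S_\varphi(X)=K^{-1/2}\sum_{k=1}^K\varphi(X_k),\qquad\varphi\in\mathcal H.$$

**Definition 3 (Score).** A sequence $(T_K)$ has *score* $J\in\mathcal H$, where $\|J\|=1$, if
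$$\Pr[T_K(X,Y)\ne\operatorname{sign}(S_J(X)-S_J(Y))]\to0.$$

We call $J$ a *step* if $J=\pm\sigma_u$ for some $u\in(0,1)$, where $\sigma_u(r)=(u-\mathbf 1\{r\le u\})/\sqrt{u(1-u)}$. By the linear expansion of sample quantiles [13, Ch. 21], comparing the $\lceil uK\rceil$-th order statistics has score $\sigma_u$.

Let $V(u)=\int_0^uJ$ and $\mathcal D(J)=\int_0^1J'(u)^2u(1-u)\,du$, with $\mathcal D(J)=\infty$ if $J$ has no locally absolutely continuous version. Define $\Gamma(J)=0$ for a step, and $\Gamma(J)=\infty$ for any other $J$ with $\mathcal D(J)=\infty$. In the remaining case, define
$$\Gamma(J)=\int_0^1J'(u)^2\big(u(1-u)-V(u)^2\big)\,du+\frac1{12}\int_0^1J(u)^4\,du+\frac14.\tag{1}$$
The Cauchy–Schwarz inequality gives $V(u)^2\le u(1-u)$ and $\int J^4\ge1$. Hence
$$\Gamma(J)\ge1/3\quad\text{unless $J$ is a step.}\tag{2}$$

### B. General Lower Bound

Let $T$ be invariant. Replacing the output $0$ by $\operatorname{sign}(X_1-Y_1)$ preserves invariance and the score, and it does not increase $c_K$. For lower bounds, we may thus assume $T=\pm1$ almost everywhere. Define
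$$s(X)=\Pr[T(X,Y)=1\mid X].$$
This is the infinite-population version of the count that [1] uses for sorting. We abbreviate $s(X)$ by $s$, and put
$$\mathcal E=\{T(X,Y)(s(X)-s(Y))\le0\},\qquad\mu(X)=\Pr[\mathcal E\mid X].$$
The event $\mathcal E$ is symmetric in $X$ and $Y$. The first lemma builds on the circular-triad formula of Kendall and Babington Smith [14]. Its proof is in Appendix A.

**Lemma 1 (Disagreement with $s$).** There is a uniform random variable $r$, coupled with $X$, such that
$$\mathbb E[|s(X)-s(Y)|;\mathcal E]+\mathbb E(s-r)^2=c_K/3.$$
Moreover, $(\mathbb E\mu^2)^{1/2}\le4\sqrt{c_K}$.

Invariance enters through an integration by parts. Define $J_{K,t}\in\mathcal H$ by $\langle J_{K,t},\varphi\rangle=\mathbb E[S_\varphi;s\ge t]$. For $v\in\mathcal V=C_c^\infty(0,1)$, let $\partial_v=K^{-1/2}\sum_kv(X_k)\,\partial/\partial X_k$, and put
$$\kappa(X,Y)=\mathbf 1\{T(X,Y)=1\}-\mathbf 1\{s(Y)<s(X)\},\qquad\kappa_v(X)=\mathbb E[\kappa S_{v'}(Y)\mid X].$$
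Since $|\kappa|\le\mathbf 1_{\mathcal E}$, Lemma 1 gives $\mathbb E|\kappa_v|\le4\|v'\|\sqrt{c_K}$. The next lemma is proved in Appendix B.

**Lemma 2 (Integration by parts).** For $v\in\mathcal V$, $H\in C^1([0,1]^K)$, and bounded Borel $\psi$,
$$\mathbb E\big[\psi(s)H\cdot(\langle J_{K,s},v'\rangle-\kappa_v)\big]=\int_0^1\psi(t)\,\mathbb E[\partial_vH+S_{v'}H;\ s\ge t]\,dt.\tag{3}$$

Now consider a subsequence along which $Kc_K$ is bounded. By tightness and a diagonal argument, there is a further subsequence along which
$$(s,(S_\varphi)_{\varphi\in\mathcal H})\Rightarrow(\tau,(\xi_\varphi)_{\varphi\in\mathcal H})\tag{4}$$
in finite-dimensional distributions. Here $\xi$ is centered Gaussian with covariance $\langle\cdot,\cdot\rangle$, and $\tau$ is uniform by Lemma 1. Define $J_t\in\mathcal H$ by $\langle J_t,\varphi\rangle=\mathbb E[\xi_\varphi;\tau\ge t]$, and let $q(t)=\|J_t\|$. The map $t\mapsto J_t$ is continuous, and $J_0=J_1=0$. The following lemma is proved in Appendix C.

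**Lemma 3 (Structure of the limit).**

1. For each $t\in[0,1]$, the family $(\xi_\chi)_{\chi\perp J_t}$ is independent of $(\mathbf 1\{\tau\ge t\},\xi_{J_t})$.
2. On each component interval $I$ of $\{q>0\}$, we have $J_t=q(t)J^I$ for a fixed unit vector $J^I$.

Cycles are caused by the commutator $vw'-wv'$ of two vector fields. For $v,w\in\mathcal V$, put
$$\omega_J(v,w)=\langle J,(vw'-wv')'\rangle.$$
Let $\mathcal V_J=\{v\in\mathcal V:\langle J,v'\rangle=0\}$. Let $N(J)$ be the supremum of $\sum_{j,l}\omega_J(v_j,v_l)^2$ over finite families in $\mathcal V_J$ with orthonormal derivatives. The next two statements are proved in Appendices D and E.

**Lemma 4 (Size of the commutator).** If the unit vector $J\in\mathcal H$ is not a step, then $N(J)=2\Gamma(J)$.

**Proposition 5 (General lower bound).** Along the subsequence in (4),
$$\liminf Kc_K\ge\frac34\sum_I\Gamma(J^I)\int_Iq(t)^2\,dt.$$

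### C. Least Cycle Probability

The bound is attained by classical linear rank statistics [15]. Let $F_X$ be the empirical distribution function of $X$, taking the middle value at each jump. For a polynomial $J$, put
$$W_J(X,Y)=\sqrt K\int J\Big(\frac{F_X+F_Y}2\Big)\,d(F_X-F_Y).\tag{5}$$
Our first main result is proved in Appendix F.

**Theorem 6 (Least cycle probability for a given score).** Let $J\in\mathcal H$ be a unit vector. Every sequence of invariant order estimates with score $J$ satisfies
$$\liminf_{K\to\infty}Kc_K\ge\frac{\sqrt3}{8\pi}\Gamma(J).$$
For some such sequence, $Kc_K$ converges to this value in $[0,\infty]$. If $J$ is a polynomial, $\operatorname{sign}W_J$ is such a sequence.

The theorem has two consequences.

- For a polynomial $J$, no invariant modification of $\operatorname{sign}W_J$ on a set of vanishing probability reduces the leading term of $c_K$. The modified set may be far larger than the set of inputs that cause cycles.
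- By (2), the least constant is either $0$ or at least $\sqrt3/(24\pi)$. It does not tend to zero as a smooth score approaches that of the median.

## III. OEP and Cycle Probability

### A. Problem Statement

**Assumption 1 (Regular additive noise).** We have $f(x;\epsilon)=h(x)+\epsilon$. The noise has distribution function $F$ and a positive, absolutely continuous density $p$ on $\mathbb R$, with $\mathcal I=\int p'^2/p<\infty$.

This assumption implies the additivity of medians required in [1]. No moments are assumed.

**Definition 4 (Local OEP).** For $\theta>0$, let $\pi_K(\theta)=\Pr[T_K(X,Y)=-1]$, where $X$ and $Y$ are independent evaluations of candidates with $h(x_2)-h(x_1)=\theta/\sqrt{K\mathcal I}$.

Let $\Phi$ be the standard normal distribution function. Define
$$J_p=-\mathcal I^{-1/2}\,\frac{p'}p\circ F^{-1},\qquad\rho=\max_u\langle\sigma_u,J_p\rangle=\max_u\frac{p(F^{-1}(u))}{\sqrt{\mathcal Iu(1-u)}}\in(0,1].$$
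The following facts are standard. Appendix G includes a proof.

**Proposition 7 (Limiting OEP).** Suppose Assumption 1 holds, and fix $\theta>0$. Every sequence of order estimates has $\limsup\pi_K(\theta)\le\Phi(\theta/\sqrt2)$. An invariant sequence with score $J$ has $\pi_K(\theta)\to\Phi(\theta\langle J,J_p\rangle/\sqrt2)$. An invariant sequence has $\pi_K(\theta)\to\Phi(\theta/\sqrt2)$ if and only if it has score $J_p$.

Thus the best sample quantile has limiting OEP $\Phi(\rho\theta/\sqrt2)$.

### B. Improving on Sample Quantiles

Our second main result applies to every invariant sequence, whether or not it has a score. Put $g(\theta)=\Phi(\theta/\sqrt2)-1/2$. The proof is in Appendix H.

**Theorem 8 (Cost of any improvement).** Suppose Assumption 1 holds, and fix $\theta>0$. If a sequence of invariant order estimates satisfies $\liminf\pi_K(\theta)>\Phi(\rho\theta/\sqrt2)$, then
$$\liminf_{K\to\infty}Kc_K\ge\frac{\rho\,g(\rho\theta)^2}{4\theta^2}.$$
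Conversely, every value below $\Phi(\theta/\sqrt2)$ is exceeded by the limiting OEP of an invariant sequence with $c_K=O(1/K)$.

The lower bound does not depend on the size of the improvement. A cycle budget below this multiple of $1/K$ therefore gives no asymptotic gain over a sample quantile, which never cycles.

### C. Optimal OEP

The following corollary is proved in Appendix I.

**Corollary 9 (Cost of the optimal OEP).** Suppose Assumption 1 holds, and fix $\theta>0$. Among invariant sequences with $\pi_K(\theta)\to\Phi(\theta/\sqrt2)$, the least value of $\liminf Kc_K$ is $\frac{\sqrt3}{8\pi}\Gamma(J_p)$. In particular:

| Noise | $\Gamma(J_p)$ | Least $\liminf Kc_K$ |
|---|---|---|
| Laplace | $0$ | $0$ |
| Logistic | $6/5$ | $0.0826\ldots$ |
| Cauchy | $2\pi^2/3-29/8$ | $0.2036\ldots$ |
| Symmetric stable, $0<\alpha<2$ | in $[1/3,\infty)$ | positive and finite |
| Normal | $\infty$ | $\infty$ |

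Under logistic noise, the least value is attained by averaging the signs of all $K^2$ differences $X_k-Y_l$, which is the Mann–Whitney comparison. Under normal noise, explicit averaging has the optimal OEP and never cycles. No invariant estimate matches its limiting OEP with $c_K=O(1/K)$.

## IV. Discussion

### A. Origin of the Order $1/K$

The proof can be read informally as a quantitative version of Frobenius' integrability condition. An increasing transformation that moves each evaluation by $v/\sqrt K$ nearly preserves a level set of $s$ if $v\in\mathcal V_J$. The commutator of two such transformations shifts $s$ by an amount of order $\omega_J(v,w)/\sqrt K$. An invariant estimate cannot detect any of these transformations, so it cannot resolve $s$ on a scale finer than $K^{-1/2}$. Three values of $s$ fall this close together with probability of order $1/K$.

The divergence of $\mathcal D(\Phi^{-1})$ is also behind the $\log\log K$ deficiency of the normal scores test [16].

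### B. Population-Level Weighting

A scheme that uses the whole population, such as that of [1], always outputs a ranking. Our bounds then apply to the dependence of a pair's order on the other candidates. If the scheme reduces to an invariant estimate $T$ on two candidates, then with probability at least $c_K$, some pair among three equally good candidates is ordered differently in the triple than on its own.

## V. Conclusion

Under regular additive noise, an invariant pairwise estimate can improve on the limiting local OEP of the best sample quantile only by cycling with probability of order at least $1/K$. We determined the least constant for every score, including the one that gives the optimal OEP.

The results are asymptotic in $K$, and cycles are counted among equally good candidates. The order in Theorem 8 is sharp, but we do not claim that its constant is. We have not analyzed the effect of cycles on the convergence of an optimizer.

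## Appendix: Proofs

The letter $C$ denotes constants independent of $K$.

### A. Proof of Lemma 1

A triple is transitive exactly when one member is declared worse than both others. Hence $1-c_K=3\mathbb Es^2$. Since $\mathbb Es=1/2$, we have $\operatorname{Var}s=1/12-c_K/3$.

Randomizing within the atoms of $s$, choose a uniform $r$ of which $s$ is a nondecreasing function. Let $(s',r')$ be the corresponding independent pair for $Y$. Then
$$\mathbb E|s-s'|=4\operatorname{Cov}(s,r)=\mathbb E[T\cdot(r-r')],\qquad\mathbb E[T\cdot(s-s')]=4\operatorname{Var}s.$$
It follows that
$$\mathbb E[|s-s'|;\mathcal E]=2\operatorname{Cov}(s,r)-2\operatorname{Var}s=c_K/3-\mathbb E(s-r)^2.$$

Let $\mathcal E_1=\{T\cdot(r-r')<0\}$. Since $\mathbb E|r-r'|=1/3$,
$$\mathbb E[|r-r'|;\mathcal E_1]=1/6-2\operatorname{Cov}(s,r)=\mathbb E(s-r)^2+c_K/3\le2c_K/3.$$
Put $\mu_1=\Pr[\mathcal E_1\mid X,r]$. As $r'$ is uniform, the left side is at least $\mathbb E\mu_1^2/4$.

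Put $\mu_2=\Pr[s'=s\mid X]$. An atom of $s$ of mass $m$ contributes $m^3$ to $\mathbb E\mu_2^2$ and at least $m^3/12$ to $\mathbb E(s-r)^2$. Thus $\mathbb E\mu_2^2\le4c_K$. Finally, $\mu\le\mu_1+\mu_2$ and $\sqrt{8/3}+2<4$. ∎

### B. Proof of Lemma 2

Let $(G_z)_{z\in\mathbb R}$ be the flow of $v/\sqrt K$. Invariance and a change of variables give
$$s(G_zX)=\mathbb E\Big[\mathbf 1\{T(X,Y)=1\}\prod_kG_z'(Y_k)\,\Big|\,X\Big].$$
This is smooth in $z$, uniformly in $X$. Its derivative at $0$ is
$$\mathbb E[\mathbf 1\{T=1\}S_{v'}(Y)\mid X]=-\langle J_{K,s},v'\rangle+\kappa_v.$$

For continuous $\psi$, let $\Psi(x)=\int_0^x\psi$. The quantity $\mathbb E[\Psi(s(G_zX))H(G_zX)\prod_kG_z'(X_k)]$ does not depend on $z$. Differentiating at $0$ gives (3). Both sides of (3) integrate $\psi$ against finite measures, so the identity extends to bounded Borel $\psi$. ∎

### C. Proof of Lemma 3

We use the following fact here and in Appendix E. If $(s,H_K)\Rightarrow(\tau,H)$ and $(H_K)$ is uniformly integrable, then $\mathbb E[H_K;s\ge t]\to\mathbb E[H;\tau\ge t]$ uniformly in $t$. Indeed, it suffices to treat $H_K\ge0$, and then the functions are monotone with a continuous limit.

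Apply (3) with $H=\exp(\mathrm iS_{w'})$, where $w\in\mathcal V$. We have
$$\partial_vS_{w'}=K^{-1}\sum_k(vw'')(X_k)\to-\langle v',w'\rangle\quad\text{in }L^2.$$
Hence, for continuous $\psi$,
$$\mathbb E[\psi(\tau)\langle J_\tau,\varphi\rangle e^{\mathrm i\xi_\chi}]=\int_0^1\psi(t)\,\mathbb E[(\xi_\varphi-\mathrm i\langle\varphi,\chi\rangle)e^{\mathrm i\xi_\chi};\tau\ge t]\,dt.\tag{6}$$
This holds for $\varphi=v'$ and $\chi=w'$, and by density for all $\varphi,\chi\in\mathcal H$.

By (6), the inner expectation on the right has modulus at most $|\langle J_t,\varphi\rangle|$ for almost every $t$. By continuity, this holds for every $t$. Up to a nonzero factor, that expectation is the derivative in direction $\varphi$ of
$$\chi\mapsto e^{\|\chi\|^2/2}\,\mathbb E[e^{\mathrm i\xi_\chi};\tau\ge t].$$
This function is therefore constant in directions orthogonal to $J_t$. The resulting factorization of characteristic functions proves part 1.

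Differentiating (6) in $\chi$ at the origin gives
$$\mathbb E[\psi(\tau)\langle J_\tau,\varphi\rangle\xi_\chi]=\int_0^1\psi(t)\,\mathbb E[\xi_\varphi\xi_\chi-\langle\varphi,\chi\rangle;\tau\ge t]\,dt.$$
The right side is symmetric in $\varphi$ and $\chi$. The function $a_\chi(t)=\langle J_t,\chi\rangle$ is absolutely continuous, with derivative $-\mathbb E[\xi_\chi\mid\tau=t]$. Thus $a_\varphi a_\chi'=a_\chi a_\varphi'$ almost everywhere, and $a_\chi/a_\varphi$ is locally constant where $a_\varphi\ne0$. This proves part 2. ∎

### D. Proof of Lemma 4

*The kernel.* Suppose that $J$ is locally absolutely continuous. Put $k_1=(uJ)'$ and $k_2=((1-u)J)'$, so that $k_1+k_2=J'$. Define an antisymmetric kernel by $k(r,u)=-k_1(r)-k_2(u)$ for $r<u$. Direct integration gives
$$\omega_J(v,w)=-\int J'(vw'-wv')=\iint k(r,u)v'(r)w'(u)\,dr\,du.\tag{7}$$

*The case $\mathcal D(J)<\infty$.* The Cauchy–Schwarz inequality gives $J(u)^2=O(|\log(u(1-u))|)$, so all boundary terms below vanish. We have
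$$(1-u)k_1^2+uk_2^2=J^2+u(1-u)J'^2,\qquad2\int uJk_2=-\int J^2.$$
It follows that $\|k\|^2=2\mathcal D(J)$. Further integrations give
$$\int k(r,u)\,dr=0,\qquad\int k(r,u)J(r)\,dr=-J'(u)V(u)-\frac{J(u)^2+1}2.$$
Since $\int J'V(J^2+1)=-\frac13\int J^4-1$, the last function has squared norm $\int J'^2V^2-\frac1{12}\int J^4-\frac14$.

The derivatives of elements of $\mathcal V_J$ are dense in $J^\perp\subset\mathcal H$. Hence $N(J)$ is the squared norm of the projection of $k$ onto $J^\perp\otimes J^\perp$. By antisymmetry,
$$N(J)=2\mathcal D(J)-2\Big(\int J'^2V^2-\frac1{12}\int J^4-\frac14\Big)=2\Gamma(J).$$

*Regularity.* It remains to show that $N(J)<\infty$ implies $\mathcal D(J)<\infty$. Fix $z\in\mathcal V$ with $\langle J,z'\rangle=1$, and write each $w\in\mathcal V$ as $w_0+\langle J,w'\rangle z$, where $w_0\in\mathcal V_J$.

For fixed $v\in\mathcal V_J$, this decomposition gives $|\omega_J(v,w)|\le C\|w'\|$ for all $w\in\mathcal V$. Also, $|\int Jv''w|\le C\|w'\|$. Thus $|\int Jv\varphi'|\le C\|\varphi\|$ for mean-zero test functions $\varphi$. Subtracting a multiple of a fixed bump function extends this to all test functions. Hence $Jv\in H^1(0,1)$.

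If every $v\in\mathcal V_J$ vanished at some $u_0\in(0,1)$, then $v(u_0)$ would be a multiple of $\langle J,v'\rangle$ on $\mathcal V$, and $J$ would be a step. Therefore $J\in H^1_{\rm loc}(0,1)$. By (7), $|\omega_J(z,w)|\le C\|w'\|$. Consequently,
$$\omega_J(v,w)=\omega_J(v_0,w_0)+\langle J,v'\rangle\omega_J(z,w)-\langle J,w'\rangle\omega_J(z,v)$$
is a Hilbert–Schmidt form in $(v',w')$, with an antisymmetric kernel $\tilde k\in L^2((0,1)^2)$.

The difference $\tilde k-k$ is antisymmetric and annihilates products of mean-zero test functions. It therefore has the form $a(r)-a(u)$. Thus $\tilde k(r,u)=a_1(r)+a_2(u)$ for $r<u$, with $a_1+a_2=-J'$.

Square integrability on $(0,\frac12)\times(\frac12,1)$ gives $a_1\in L^2(0,\frac12)$ and $a_2\in L^2(\frac12,1)$. Square integrability on the two remaining triangles then gives $\int_0^{1/2}ua_2^2<\infty$ and $\int_{1/2}^1(1-u)a_1^2<\infty$. Hence $\mathcal D(J)<\infty$. ∎

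### E. Proof of Proposition 5

Fix a component $I$ and a compact interval $\Lambda\subset I$. Let $v_1,\dots,v_n\in\mathcal V_{J^I}$ have orthonormal derivatives. Put
$$A_{jl}=\omega_{J^I}(v_j,v_l),\qquad\mathcal N=\sum_{j,l}A_{jl}^2\int_\Lambda q^2,\qquad\Delta=s(Y)-s(X).$$
We show that
$$\liminf K\,\mathbb E[|\Delta|;\ \mathcal E,\ s(X)\in\Lambda]\ge\mathcal N/8.\tag{8}$$
The proposition follows by summing (8) over finitely many components, applying Lemma 1, and taking suprema with Lemma 4.

*Step 1: an exact identity.* Choose $v_0\in\mathcal V$ with $\langle J^I,v_0'\rangle=1$. Write $S_j=S_{v_j'}$ and $a_j(t)=\langle J_{K,t},v_j'\rangle$ for $0\le j\le n$. Uniformly on $I$, we have $a_0\to q$ and $a_j\to0$ for $j\ge1$.

Extend $A$ by a zero row and column with index $0$. Let $P(t)$ be the orthogonal projection of $\mathbb R^{n+1}$ onto $a(t)^\perp$, and put $\Omega=\mathbf 1_\Lambda qPAP$. Then $\Omega$ is antisymmetric, $\Omega a=0$, and $\Omega\to\mathbf 1_\Lambda qA$ uniformly.

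Apply (3) with $\psi=\Omega_{jl}$, $v=v_j$, and $H=S_l$, and sum over $j,l$. The terms containing $a_j$ or $S_jS_l$ cancel. Moreover,
$$\partial_{v_j}S_l-\partial_{v_l}S_j=K^{-1/2}S_{(v_jv_l'-v_lv_j')'}.$$
We obtain
$$\sqrt K\,\mathbb E\Big[\kappa\sum_{j,l}\Omega_{jl}(s(X))S_j(X)S_l(Y)\Big]=\frac12\int\sum_{j,l}\Omega_{jl}(t)\,\omega_{J_{K,t}}(v_j,v_l)\,dt.$$

For any functions $H_1,H_2$, the Cauchy–Schwarz inequality and Lemma 1 give
$$\sqrt K\,\mathbb E[|H_1(X)H_2(Y)|;\mathcal E]\le\sqrt K\,\big(\mathbb E[\mu H_1^2]\,\mathbb E[\mu H_2^2]\big)^{1/2}\le C\|H_1\|_4\|H_2\|_4.\tag{9}$$
All moments of the $S_j$ are bounded in $K$, so (9) lets us replace $\Omega$ by its limit. With $\mathbf S=(S_1,\dots,S_n)$ and the original matrix $A$, we conclude that
$$\sqrt K\,\mathbb E[\kappa\Theta]\to\mathcal N/2,\qquad\Theta=(\mathbf 1_\Lambda q)(s(X))\,\mathbf S(X)^{\mathsf T}A\,\mathbf S(Y).\tag{10}$$

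*Step 2: a local limit theorem.* Let $\Lambda'\subset I$ be a compact interval whose interior contains $\Lambda$. Let $\gamma$ be the standard normal law on $\mathbb R^n$, and let $H=H_0(\mathbf S)$ with $H_0\in C_c^\infty(\mathbb R^n)$. For $\psi$ supported in $\Lambda'$, apply (3) to $v_0$ and $\psi/a_0$:
$$\mathbb E[\psi(s)H]=\int\frac{\psi(t)}{a_0(t)}\,\mathbb E[\partial_{v_0}H+S_0H;s\ge t]\,dt+O(\|\psi\|_\infty K^{-1/2}).$$
The coefficient of $\psi(t)$ converges uniformly on $\Lambda'$. Hence the measure $\mathbb E[H;s\in dt]$ converges in total variation there. By (4) and Lemma 3, its limit is $(\int H_0\,d\gamma)\,dt$. Approximating indicators in $L^1(\gamma)$ gives, for every cube $B$,
$$\Pr[\mathbf S\in B,\ s\in dt]\to\gamma(B)\,dt\quad\text{in total variation on }\Lambda'.\tag{11}$$

*Step 3: an upper bound for (10).* Fix $M\ge1$ and $\zeta\in(0,1)$. Partition $[-M,M]^n$ into finitely many cubes $B_i$ with centers $z_i$ and diameters at most $\zeta$. Let $N_i\subset\Lambda'$ be the positive set in a Hahn decomposition of
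$$\Pr[\mathbf S\in B_i,\ s\in dt]-(1+\zeta)\gamma(B_i)\,dt.$$
By (11), both the Lebesgue measure of $N_i$ and $\Pr[\mathbf S\in B_i,s\in N_i]$ tend to zero.

Call a sample *bad* if $\mathbf S\notin[-M,M]^n$, or if $\mathbf S\in B_i$ and $s\in N_i$ for some $i$. By (9), pairs with a bad member contribute at most $C\Pr[\text{bad}]^{1/8}$ to (10). For the other pairs, replace each $\mathbf S$ in $\Theta$ by the center of its cube, and call the result $\bar\Theta$. This changes (10) by at most $CM\zeta$. These constants do not depend on $M$ or $\zeta$.

If $\kappa\bar\Theta>0$, then $\mathcal E$ occurs and $\bar\Theta\Delta\ge0$. Therefore
$$\kappa\bar\Theta\le2\sqrt K|\Delta|\,\mathbf 1\{\mathcal E,\ s(X)\in\Lambda\}+(|\bar\Theta|-2\sqrt K|\Delta|)_+\,\mathbf 1\{\bar\Theta\Delta\ge0\}.$$
For large $K$, the last term vanishes unless $s(Y)\in\Lambda'$. Its Lebesgue integral over $s(Y)$ is $\bar\Theta^2/(4\sqrt K)$. On samples that are not bad and have $\mathbf S\in B_i$, the density of $s$ on $\Lambda'$ is at most $(1+\zeta)\gamma(B_i)$. The last term thus contributes at most
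$$\frac{(1+\zeta)^2}4\int_\Lambda q^2\cdot\sum_{i,i'}\gamma(B_i)\gamma(B_{i'})(z_i^{\mathsf T}Az_{i'})^2$$
to (10). Let $K\to\infty$, then $\zeta\to0$, and then $M\to\infty$. This yields
$$\mathcal N/2\le2\liminf K\,\mathbb E[|\Delta|;\ \mathcal E,\ s(X)\in\Lambda]+\mathcal N/4,$$
which is (8). ∎

### F. Proof of Theorem 6

*Lower bound.* We may assume that $\liminf Kc_K$ is finite, and pass to a subsequence that attains it and satisfies (4). Definition 3 gives $s-\Phi(S_J)\to0$ in probability. Hence $\tau=\Phi(\xi_J)$ and $J_t=\Phi'(\Phi^{-1}(t))J$. Since $\int_0^1q^2=\int_{\mathbb R}\Phi'^3=1/(2\pi\sqrt3)$, Proposition 5 gives the bound.

*Expansion for a polynomial score.* Put $B_X(u)=\sqrt K(F_X(u)-u)$. The finite Taylor expansion of (5) is
$$W_J(X,Y)=S_J(X)-S_J(Y)+K^{-1/2}\big(Q(X,Y)+R(X,Y)\big),$$
$$Q(X,Y)=\frac12\int J'\,(B_X+B_Y)\,d(B_X-B_Y).$$
Here $Q$ and $\sqrt KR$ are finite sums of multiple integrals of uniformly bounded kernels against $dB_X$ and $dB_Y$. All their moments are bounded in $K$, because a term in the expansion of a moment vanishes unless each evaluation in it occurs at least twice. Thus $\operatorname{sign}W_J$ has score $J$, and $\Pr[|R|>\zeta]=o(1/K)$ for fixed $\zeta\in(0,1)$.

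Let $x=\sqrt K(S_J(X)-S_J(Y))$ and $y=\sqrt K(S_J(Y)-S_J(Z))$. Index the pairs $(X,Y),(Y,Z),(Z,X)$ by $1,2,3$. A cycle requires
$$x+Q_1+R_1,\qquad y+Q_2+R_2,\qquad-x-y+Q_3+R_3$$
to be all nonnegative or all nonpositive. In particular, $|x|,|y|\le2\max_i|Q_i+R_i|$.

*Truncation.* Fix $b\in(0,1/2)$. Divide the index set into a small block of size $\lfloor bK\rfloor$ and three large blocks of nearly equal size. A superscript $\circ$ denotes a quantity computed without the centered contributions of the small block. Each $Q_i$ is a sum of a fixed number of bilinear terms, each involving at most two blocks. The same counting of repeated indices shows that these terms have bounded fourth moments, and that those involving the small block have second moment $O(b)$.

For uniform $U$, the characteristic function of $J(U)$ decays like a power, by van der Corput's lemma. Some power of it is therefore integrable, and the densities of the normalized sums converge uniformly to the normal density [17, Sec. XV.5]. Each bilinear term $H$ is independent of one large block. Conditioning on the other blocks gives, for large $K$,
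$$\Pr[|H|>a,\ |x|\le M,\ |y|\le M]\le CM^2K^{-1}\Pr[|H|>a].$$

Assume $\max|R_i|\le\zeta$, and let $M\ge1$. Summing over dyadic ranges of $\max|Q_i|$ shows that cycles with $\max|Q_i|>M$ have probability at most $C/(KM^2)$. Cycles with $\max|Q_i|\le M$ and $\max|Q_i-Q_i^\circ|>\zeta$ have probability at most $CM^2b/(K\zeta^2)$.

*Main term.* Put $\Sigma=Q_1^\circ+Q_2^\circ+Q_3^\circ$. In every remaining cycle, $(x,y)$ lies in one of two triangles determined by the large blocks. The triangles lie within distance $CM$ of the origin. Their areas are $\frac12(\pm\Sigma+6\zeta)_+^2$, which sum to at most $\Sigma^2/2+CM\zeta$.

Let $\nu_b$ be the centered normal density with covariance $b\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$, and let $w=(x^\circ,y^\circ)/\sqrt K$. Given the large blocks, the density of $(x,y)$ on the triangles is $(\nu_b(w)+o(1))/K$, uniformly. Therefore
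$$\limsup Kc_K\le\limsup\mathbb E\big[\nu_b(w)(\Sigma^2/2+CM\zeta)\big]+\frac C{M^2}+\frac{CM^2b}{\zeta^2}.\tag{12}$$

In $\Sigma$, the terms involving a single sample cancel. The computation in (7) also applies to the measures $dB^\circ$, which have mass zero and no common atoms. Hence
$$\Sigma=\frac12\sum_{\rm cyclic}\iint k\,dB_X^\circ\,dB_Y^\circ.$$
Expand $k$ in an orthonormal basis of $\mathcal H$ that contains $J$. Each double integral has second moment at most the squared norm of its kernel, so the expansion can be truncated uniformly in $K$. The central limit theorem shows that $(w,\Sigma)$ converges in law to the same expressions in independent $N(0,1-b)$ coordinates. The expectation in (12) converges because fourth moments are bounded.

In the limit, the three double integrals over $J^\perp\otimes J^\perp$ are uncorrelated and independent of $w$. The other terms are linear in $w$ and in the remaining coordinates. Thus
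$$\mathbb E[\Sigma^2\mid w]=\tfrac34(1-b)^2N(J)+O(|w|^2).$$
Also, $\mathbb E\nu_b(w)=\nu_1(0)=1/(2\pi\sqrt3)$ and $\mathbb E[\nu_b(w)|w|^2]=O(b)$. Letting $b\to0$, then $\zeta\to0$, and then $M\to\infty$ in (12) gives
$$\limsup Kc_K\le\frac{3N(J)}{16\pi\sqrt3}=\frac{\sqrt3}{8\pi}\Gamma(J).$$

*General scores.* For a step, compare order statistics, reversing the sign if necessary.

If $\mathcal D(J)<\infty$, approximate $J'$ by polynomials in $L^2(u(1-u)\,du)$. For $\varphi\in\mathcal H$ with $\mathcal D(\varphi)<\infty$,
$$\|\varphi\|^2=\iint\varphi'(r)\varphi'(u)(\min(r,u)-ru)\,dr\,du\le\mathcal D(\varphi).$$
We thus obtain polynomial unit vectors $J_n\to J$ with $\mathcal D(J_n-J)\to0$. The kernel $k$ is linear in $J$, with $\|k\|^2=2\mathcal D(J)$, so $\Gamma(J_n)\to\Gamma(J)$. Use $\operatorname{sign}W_{J_n}$ with $n=n(K)\to\infty$ sufficiently slowly.

If $\Gamma(J)=\infty$, use the same construction with $J_n\to J$ in $\mathcal H$ only. The lower bound then gives $Kc_K\to\infty$. ∎

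### G. Proof of Proposition 7

Take $h(x_1)=0$ and transform the evaluations by $F$. Let $L$ be the likelihood ratio of the shifted sample to the unshifted one. Local asymptotic normality of location families with finite Fisher information [13, Ch. 7], [15] states that
$$\log L=\theta S_{J_p}-\theta^2/2+o_P(1).$$
Both $L$ and its limit have mean one, so $L$ is uniformly integrable. The limit for score $J$ follows from $\pi_K=\mathbb E[L(Y);T=-1]$.

By antisymmetry,
$$2\pi_K=\mathbb E[L(Y);T=-1]+\mathbb E[L(X);T=1]\le\mathbb E\max(L(X),L(Y))\to2\Phi(\theta/\sqrt2).$$
The deficit in this inequality is at least
$$\mathbb E\big[|L(X)-L(Y)|;\ T\ne\operatorname{sign}(L(X)-L(Y))\big].$$
The limit law of $L(X)-L(Y)$ has no atom at zero. Hence the deficit vanishes only if the sequence has score $J_p$. ∎

### H. Proof of Theorem 8

The converse follows from Theorem 6 and Proposition 7, applied to a polynomial score close to $J_p$.

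For the lower bound, break ties as in Section II-B, which cannot decrease the OEP. Pass to a subsequence that attains a finite $\liminf Kc_K$ and satisfies (4). Since $\Pr[\mathcal E]\to0$ and $L$ is uniformly integrable,
$$\lim\pi_K(\theta)-\frac12=\int_0^1\Big(\mathbb E[e^{\theta\xi_{J_p}-\theta^2/2};\tau\ge t]-(1-t)\Big)dt.$$
By Lemma 3, the integrand is zero where $q=0$.

Let $\Pi_I$ be the integral over a component $I=(t_0,t_1)$. Put $m=t_1-t_0$, $\xi=\xi_{J^I}$, and $\vartheta=\theta\langle J^I,J_p\rangle$. Write $\Pr_z$ and $\mathbb E_z$ for the law tilted by $e^{z\xi-z^2/2}$. Since $J_{t_0}=J_{t_1}=0$, Lemma 3 shows that $\{\tau\in I\}$ is independent of $\xi$ and that
$$\Pi_I=\int_I\big(\Pr\nolimits_\vartheta[t\le\tau<t_1]-(t_1-t)\big)\,dt.$$
We claim that
$$\Pi_I\le m^2g(|\vartheta|)\qquad\text{and}\qquad\Pi_I\le|\vartheta|\int_Iq.\tag{13}$$

The Neyman–Pearson lemma, applied conditionally on $\tau\in I$, gives
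$$\Pr\nolimits_\vartheta[t\le\tau<t_1]\le m\,\Phi\big(\Phi^{-1}((t_1-t)/m)+|\vartheta|\big).$$
Integrating over $t$ proves the first bound.

For the second bound, take $\varphi=J^I$ and $\chi$ proportional to $J^I$ in (6). Analytic continuation in the proportionality factor gives
$$\frac d{dz}\mathbb E_z\Psi(\tau)=\mathbb E_z[q(\tau)\Psi'(\tau)],\qquad\Psi\in C_c^1(I).$$
Let $y$ be a primitive of $1/q$ on $I$. Every event $B$ satisfies $|\mathbb E[\xi;B]|\le\Phi'(\Phi^{-1}(\Pr B))$. Hence $q(t)\le\Phi'(\Phi^{-1}(|t-t_i|))$ for $i=0,1$, and $y$ maps $I$ onto $\mathbb R$.

It follows that $\mathbb E_z[\Xi(y(\tau)-z);\tau\in I]$ is constant in $z$ for every $\Xi\in C_c^\infty(\mathbb R)$. Thus, under $\Pr_z$, the variable $y(\tau)$ on $\{\tau\in I\}$ has density $\ell(\cdot-z)$, where $\ell=q\circ y^{-1}$. Therefore
$$\Pi_I=\int_0^\vartheta\!\!\int\ell(a)\ell(a-z)\,da\,dz\le|\vartheta|\int\ell^2=|\vartheta|\int_Iq,$$
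which proves (13).

Let $U$ be the union of the components for which $J^I$ is not a step. Let $m_*$ be its length, and put $\Pi=\sum_{I\subset U}\Pi_I$. On the other components $|\vartheta|\le\rho\theta$, so they contribute at most $(1-m_*)^2g(\rho\theta)$. The hypothesis gives
$$\Pi>m_*(2-m_*)\,g(\rho\theta)\ge m_*\,g(\rho\theta).$$
The first bound in (13) and the concavity of $g$ on $[0,\infty)$ give $\Pi\le m_*^2g(\theta)\le m_*^2g(\rho\theta)/\rho$. Hence $m_*>\rho$. The second bound gives $\Pi\le\theta(m_*\int_Uq^2)^{1/2}$. Consequently,
$$\int_Uq^2\ge\rho\,g(\rho\theta)^2/\theta^2.$$
Proposition 5 and (2) give $\liminf Kc_K\ge\frac14\int_Uq^2$, which is the claim. ∎

### I. Proof of Corollary 9

The formula follows from Theorem 6 and Proposition 7. It remains to evaluate $\Gamma$.

- For Laplace noise, $J_p=\sigma_{1/2}$.
- For logistic noise, $J_p=\sqrt3(2u-1)$. The values of $\mathcal D(J_p)$, $\int J_p'^2V^2$, and $\int J_p^4$ are $2$, $6/5$, and $9/5$.
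- For Cauchy noise, $J_p=-\sqrt2\sin2\pi u$. The three values are $2\pi^2/3-1/2$, $7/2$, and $3/2$.

For a smooth density,
$$\mathcal D(J_p)=\mathcal I^{-1}\int\big((\log p)''\big)^2\,\frac{F(1-F)}p\,dx.$$
For standard normal noise, the integrand is asymptotic to $1/|x|$, so the integral diverges. A symmetric stable density with $\alpha<2$ is smooth and positive, with $p(x)\asymp|x|^{-1-\alpha}$ and $p^{(j)}(x)=O(|x|^{-1-\alpha-j})$ at infinity [18]. Thus Assumption 1 holds, and the integrand is $O(|x|^{-3})$. In both cases $J_p$ is continuous, so it is not a step. ∎

## References

[1] D. Morinaga and Y. Akimoto. Theoretical analysis of explicit averaging and novel sign averaging in comparison-based search. arXiv:2401.14014, 2024.

[2] G.-Th. Guilbaud. Les théories de l'intérêt général et le problème logique de l'agrégation. *Économie Appliquée*, 5, 1952.

[3] B. Doerr and A. M. Sutton. When resampling to cope with noise, use median, not mean. In *Proc. GECCO*, 2019.

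[4] L. Gevers. On interpersonal comparability and social welfare orderings. *Econometrica*, 47, 1979.

[5] K. W. S. Roberts. Possibility theorems with interpersonally comparable welfare levels. *Review of Economic Studies*, 47, 1980.

[6] M. Fey and K. A. Clarke. Consistency of choice in nonparametric multiple comparisons. *Journal of Nonparametric Statistics*, 24, 2012.

[7] T. Lumley and D. L. Gillen. Characterising transitive two-sample tests. *Statistics & Probability Letters*, 109, 2016.

[8] G. Kalai. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Advances in Applied Mathematics*, 29, 2002.

[9] E. Mossel. A quantitative Arrow theorem. *Probability Theory and Related Fields*, 154, 2012.

[10] N. Keller. A tight quantitative version of Arrow's impossibility theorem. *Journal of the European Mathematical Society*, 14, 2012.

[11] J. Hązła, E. Mossel, N. Ross, and G. Zheng. The probability of intransitivity in dice and close elections. *Probability Theory and Related Fields*, 178, 2020.

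[12] L. G. Coelho, T. Franco, L. V. Lima, J. P. C. de Paula, J. V. A. Pimenta, G. L. F. Silva, and D. Ungaretti. A central limit theorem for intransitive dice. arXiv:2310.17083, 2023.

[13] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[14] M. G. Kendall and B. Babington Smith. On the method of paired comparisons. *Biometrika*, 31, 1940.

[15] J. Hájek and Z. Šidák. *Theory of Rank Tests*. Academic Press, 1967.

[16] P. J. Bickel and W. R. van Zwet. Asymptotic expansions for the power of distribution-free tests in the two-sample problem. *Annals of Statistics*, 6, 1978.

[17] W. Feller. *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[18] V. M. Zolotarev. *One-Dimensional Stable Distributions*. American Mathematical Society, 1986.
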